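# A short proof of Schrijver's block-diagonalisation of the Terwilliger algebra

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We give a short proof of Schrijver's explicit block-diagonalisation of the Terwilliger algebra of the binary Hamming cube, for every word length and with his coefficients. The map is multiplicative because, by the binomial theorem, it turns the tensor power of a $2\times2$ matrix into a linear substitution times a power of the determinant. It is bijective because polynomials vanishing to different orders at a point are linearly independent. No representation theory and no decomposition of the underlying space are needed. A real orthogonal change of basis and the block multiplicities follow afterwards.

***Index Terms*—** binary codes, block-diagonalisation, generating functions, semidefinite programming, tensor powers, Terwilliger algebra.

## I. DESCRIPTION OF THE RESULT

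We give a new proof of Theorem 1 of Schrijver [9], the theorem that reduces his semidefinite bounds on codes to programs of polynomial size. The earlier proofs first decompose the $2^n$-dimensional space on which the Terwilliger algebra acts, and then compute the action on the pieces. We verify directly that the stated map is an isomorphism. This section describes the map, its use, and earlier work. The whole proof is in Section II, and Section III recovers the decomposition of the space from it.

Throughout, $n\ge0$ is an integer, $m:=\lfloor n/2\rfloor$, and $\mathcal P$ is the power set of $\{1,\dots,n\}$. A binomial coefficient $\binom pq$ is zero unless $0\le q\le p$.

### A. The algebra and the map

For $i,j,t\in\{0,\dots,n\}$, define the $\mathcal P\times\mathcal P$ matrix $M^t_{i,j}$ by

$$
(M^t_{i,j})_{X,Y}:=\begin{cases}1&\text{if }|X|=i,\ |Y|=j,\ |X\cap Y|=t,\\0&\text{otherwise.}\end{cases}\tag{1}
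$$

Such a pair $X,Y$ cuts $\{1,\dots,n\}$ into four parts, of sizes $n-i-j+t$, $j-t$, $i-t$ and $t$. So $M^t_{i,j}\ne0$ exactly when these four numbers are nonnegative, that is, when $t$ lies in

$$
T_{i,j}:=\{\max(0,i+j-n),\dots,\min(i,j)\}.\tag{2}
$$

The nonzero matrices (1) have disjoint supports, so they form a basis of their complex span $\mathcal A_n$. This span is the *Terwilliger algebra* of the Hamming cube.

For $k=0,\dots,m$, put $N_k:=\{k,\dots,n-k\}$. For $i,j\in N_k$, Schrijver's coefficients are

$$
\beta^t_{i,j,k}:=\sum_{u=0}^n(-1)^{u-t}\binom ut\binom{n-2k}{u-k}\binom{n-k-u}{i-u}\binom{n-k-u}{j-u}.\tag{3}
$$

Define the linear map $\Phi_k:\mathcal A_n\to\mathbb C^{N_k\times N_k}$ by

$$
\Phi_k\Big(\sum_{i,j,t}x^t_{i,j}M^t_{i,j}\Big):=\left(\sum_t\binom{n-2k}{i-k}^{-\frac12}\binom{n-2k}{j-k}^{-\frac12}\beta^t_{i,j,k}\,x^t_{i,j}\right)_{i,j\in N_k}.\tag{4}
$$

Here $t$ runs over $T_{i,j}$. Proposition 1 will show that it makes no difference to let $t$ run over $\{0,\dots,n\}$.

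Theorem 1, at the end of Section II, states that $\Phi:=(\Phi_0,\dots,\Phi_m)$ is a $*$-isomorphism from $\mathcal A_n$ onto $\bigoplus_k\mathbb C^{N_k\times N_k}$: a linear bijection preserving products and adjoints.

### B. Application to coding

We recall from [9] how the theorem is used. Nothing later depends on this subsection.

Let $C\subseteq\mathcal P$ be a nonempty code, and let $\chi$ be the incidence vector of its image under a uniformly random isometry of the cube. The matrices

$$
R:=\frac{2^n}{|C|}\,\mathbb E\big[\chi_\emptyset\,\chi\chi^{\mathsf T}\big],\qquad R':=\frac{2^n}{|C|}\,\mathbb E\big[(1-\chi_\emptyset)\,\chi\chi^{\mathsf T}\big]
$$

are positive semidefinite. Invariance under coordinate permutations gives $R=\sum x^t_{i,j}M^t_{i,j}$. Here $x^t_{i,j}$ is the probability that $\chi_X=\chi_Y=1$ given $\chi_\emptyset=1$, for $X,Y$ as in (1). Invariance under translations then gives $R'=\sum(x^0_{i+j-2t,0}-x^t_{i,j})M^t_{i,j}$. By Theorem 1, after rescaling rows and columns, the matrices

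$$
\Big(\sum_t\beta^t_{i,j,k}x^t_{i,j}\Big)_{i,j\in N_k}\quad\text{and}\quad\Big(\sum_t\beta^t_{i,j,k}(x^0_{i+j-2t,0}-x^t_{i,j})\Big)_{i,j\in N_k}
$$

are positive semidefinite for every $k$. Also $|C|=\sum_i\binom ni x^0_{i,0}$. Schrijver's bound is the maximum of this sum under these conditions and the linear conditions [9, (20)] on the probabilities $x^t_{i,j}$. His bound for codes of constant weight $w$ uses the same theorem for $\mathcal A_w$ and $\mathcal A_{n-w}$.

### C. Earlier work

Go [5] determined the irreducible modules of $\mathcal A_n$. The explicit blocks have been derived in the following ways.

- Schrijver [9] builds an orthonormal basis of $\mathbb R^{\mathcal P}$ from kernels of inclusion matrices. This takes a rank computation, a binomial inversion, a sequence of product identities for the matrices (1), and two dimension counts.
- Vallentin [11] starts from the decomposition of $\mathbb R^{\mathcal P}$ under the symmetric group and applies Dunkl's formulas involving Hahn polynomials.
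- Srinivasan [10] constructs an orthogonal symmetric Jordan basis and computes the ratios of the lengths of its vectors, either by induction or from the representations of $\mathfrak{sl}_2$ and the symmetric group. He then applies Schrijver's inversion.
- Gijswijt [3] treats a much larger class of algebras, using Specht modules and the semistandard basis theorem.

Of these, Gijswijt's work is the closest to ours. He encodes the entries of the blocks as polynomials in a generic matrix, and his formulas (50)–(51) are, up to normalisation, the coefficients of the right-hand side of (11) below.

Behind those formulas lies a classical instance of Schur–Weyl duality: for a $2\times2$ matrix $G$, the tensor power $G^{\otimes n}$ splits into blocks $(\det G)^k\,\mathrm{Sym}^{n-2k}(G)$. See [7], or [8, Sections 2 and 5.1] for a recent account. This fact suggested Proposition 1, but we do not assume it.

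Several other ingredients are also known. The vectors (7) are standard in the theory of the rotation group [1]. Formula (5), with $a=1$, appears in Feinsilver [2, Theorem 5.1], and tensor powers serve as generating functions for commutative Hamming schemes in [6]. The order of vanishing used in Proposition 3 is an elementary form of the classical filtration of polynomials by powers of the determinant.

Our contribution is the direct verification. The sum (3), read as a polynomial in $z-1$, yields both multiplicativity and bijectivity. This removes the main step of the earlier proofs, which is to construct or quote a complete system of irreducible subspaces and to compute inner products in them. The same theorem is an ingredient of the later bounds in [4].

## II. PROOF OF THE BLOCK-DIAGONALISATION

For a complex matrix $G=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, regard $G^{\otimes n}$ as a $\mathcal P\times\mathcal P$ matrix. Its $(X,Y)$ entry is a product with one factor for each element of $\{1,\dots,n\}$. The factor is $a$, $b$, $c$ or $d$ according as the element lies in neither set, in $Y$ only, in $X$ only, or in both. So

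$$
G^{\otimes n}=\sum_{i,j}\sum_{t\in T_{i,j}}a^{n-i-j+t}\,b^{j-t}c^{i-t}d^t\,M^t_{i,j}.\tag{5}
$$

The monomials here are distinct, so a linear functional vanishing on every $G^{\otimes n}$ vanishes on every $M^t_{i,j}$. Hence

$$
\text{the matrices }G^{\otimes n}\text{ span }\mathcal A_n.\tag{6}
$$

Since $G^{\otimes n}H^{\otimes n}=(GH)^{\otimes n}$, this also confirms that $\mathcal A_n$ is an algebra containing $I$.

For $0\le k\le m$ and $\xi=(\xi_0,\xi_1)^{\mathsf T}\in\mathbb C^2$, define the column vector

$$
v_k(\xi):=\left(\binom{n-2k}{i-k}^{\frac12}\xi_0^{\,n-k-i}\,\xi_1^{\,i-k}\right)_{i\in N_k}.\tag{7}
$$

These vectors span $\mathbb C^{N_k}$, again because the monomials are distinct. By the binomial theorem,

$$
v_k(\xi)^{\mathsf T}v_k(\eta)=(\xi^{\mathsf T}\eta)^{n-2k}.\tag{8}
$$

Finally, since $\sum_t(-1)^{u-t}\binom ut z^t=(z-1)^u$, definition (3) says that

$$
f_{i,j,k}(z):=\sum_{t=0}^n\beta^t_{i,j,k}z^t=\sum_{u=k}^{n-k}\binom{n-2k}{u-k}\binom{n-k-u}{i-u}\binom{n-k-u}{j-u}(z-1)^u.\tag{9}
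$$

**Proposition 1:** *Let $0\le k\le m$. If $i,j\in N_k$ and $t\notin T_{i,j}$, then $\beta^t_{i,j,k}=0$. Moreover, for all $G\in\mathbb C^{2\times2}$ and $\eta\in\mathbb C^2$,*

$$
\Phi_k(G^{\otimes n})\,v_k(\eta)=(\det G)^k\,v_k(G\eta).\tag{10}
$$

*Proof:* For $u\in N_k$ we have $\sum_{i\in N_k}\binom{n-k-u}{i-u}r^{i-k}=r^{u-k}(1+r)^{n-k-u}$. So (9) gives

$$
\begin{aligned}
\sum_{i,j\in N_k}f_{i,j,k}(z)\,r^{i-k}s^{j-k}
&=(z-1)^k\sum_{u=k}^{n-k}\binom{n-2k}{u-k}\big((z-1)rs\big)^{u-k}\big((1+r)(1+s)\big)^{n-k-u}\\
&=(z-1)^k(1+r+s+rsz)^{n-2k}.
\end{aligned}
$$

Treat the entries of $G,\xi,\eta$ as indeterminates, substitute

$$
r=\frac{c\,\xi_1}{a\,\xi_0},\qquad s=\frac{b\,\eta_1}{a\,\eta_0},\qquad z=\frac{ad}{bc},
$$

and multiply by $(bc)^k(a\xi_0\eta_0)^{n-2k}$. The result is

$$
\sum_{i,j\in N_k}\sum_{t=0}^n\beta^t_{i,j,k}\;a^{n-i-j+t}b^{j-t}c^{i-t}d^t\;\xi_0^{n-k-i}\xi_1^{i-k}\;\eta_0^{n-k-j}\eta_1^{j-k}=(\det G)^k(\xi^{\mathsf T}G\eta)^{n-2k}.\tag{11}
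$$

The Laurent monomials on the left are distinct, and the right-hand side is a polynomial. So each monomial with a negative exponent has coefficient zero. This is the first assertion.

Thus (11) is a polynomial identity, valid for all complex $G,\xi,\eta$. By (4), (5) and (7), its left-hand side is $v_k(\xi)^{\mathsf T}\Phi_k(G^{\otimes n})v_k(\eta)$. By (8), its right-hand side is $(\det G)^k\,v_k(\xi)^{\mathsf T}v_k(G\eta)$. As the $v_k(\xi)$ span $\mathbb C^{N_k}$, (10) follows. ∎

**Proposition 2:** *Each $\Phi_k$ preserves products and adjoints.*

*Proof:* By (10), both $\Phi_k(G^{\otimes n})\Phi_k(H^{\otimes n})$ and $\Phi_k((GH)^{\otimes n})$ send every $v_k(\eta)$ to $(\det GH)^k\,v_k(GH\eta)$. So they are equal, and by (6), $\Phi_k$ preserves all products. It preserves adjoints because $(M^t_{i,j})^*=M^t_{j,i}$ and the coefficients in (4) are real and symmetric in $i$ and $j$. ∎

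**Proposition 3:** *$\Phi$ is bijective.*

*Proof:* Fix $i,j\in\{0,\dots,n\}$, and put $\mu:=\min(i,j,n-i,n-j)$. The position $(i,j)$ occurs precisely in the blocks $k=0,\dots,\mu$. The entries in these $\mu+1$ places depend only on the coordinates $x^t_{i,j}$ with $t\in T_{i,j}$, and $|T_{i,j}|=\mu+1$ by (2). So, up to nonzero row factors, the linear map $\Phi$ is the direct sum over all $(i,j)$ of the square matrices

$$
\big(\beta^t_{i,j,k}\big)_{0\le k\le\mu,\ t\in T_{i,j}}.
$$

By Proposition 1, row $k$ contains all nonzero coefficients of $f_{i,j,k}$. By (9), this polynomial vanishes at $z=1$ to order exactly $k$, since the term $u=k$ has coefficient $\binom{n-2k}{i-k}\binom{n-2k}{j-k}\ne0$. Polynomials with different orders of vanishing at a point are linearly independent. Hence each of the square matrices is nonsingular. ∎

Together these give Schrijver's theorem.

**Theorem 1:** *For every $n\ge0$, the map*

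$$
\Phi:\mathcal A_n\to\bigoplus_{k=0}^{\lfloor n/2\rfloor}\mathbb C^{N_k\times N_k}
$$

*is a $*$-isomorphism. The $k$th block of the image of $\sum_{i,j,t=0}^n x^t_{i,j}M^t_{i,j}$ is*

$$
\left(\sum_{t=0}^n\binom{n-2k}{i-k}^{-\frac12}\binom{n-2k}{j-k}^{-\frac12}\beta^t_{i,j,k}\,x^t_{i,j}\right)_{i,j=k}^{n-k}.
$$

*In particular, $M\in\mathcal A_n$ is positive semidefinite if and only if every $\Phi_k(M)$ is.*

*Proof:* Propositions 2 and 3 give the isomorphism, and Proposition 1 allows the sum over all $t$. It follows that $M$ is Hermitian exactly when $\Phi(M)$ is. The two also have the same minimal polynomial, and hence the same set of eigenvalues. ∎

## III. THE CHANGE OF BASIS AND THE MULTIPLICITIES

Schrijver also shows that $\Phi$ comes from a real orthogonal change of basis, and he determines how often each block occurs. Both facts follow from Section II by the usual argument with matrix units.

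**Corollary 1:** *There is a real orthogonal matrix $U$ such that, for all $M\in\mathcal A_n$, the matrix $U^{\mathsf T}MU$ is block-diagonal and consists of $\binom nk-\binom n{k-1}$ copies of $\Phi_k(M)$, for $k=0,\dots,m$.*

*Proof:* Let $E^k_{i,j}\in\mathcal A_n$ be the preimage under $\Phi$ of the matrix unit in position $(i,j)$ of block $k$. It is real, because (4) has real coefficients. By Theorem 1,

$$
(E^k_{i,j})^{\mathsf T}=E^k_{j,i},\qquad E^k_{i,j}E^l_{i',j'}=\delta_{k,l}\,\delta_{j,i'}E^k_{i,j'},\qquad\sum_{k}\sum_{i\in N_k}E^k_{i,i}=I.\tag{12}
$$

Choose an orthonormal basis $W_k$ of $E^k_{k,k}\mathbb R^{\mathcal P}$. By (12), the vectors $E^k_{i,k}w$, for $0\le k\le m$, $w\in W_k$ and $i\in N_k$, are orthonormal. They span $\mathbb R^{\mathcal P}$, since any vector $y$ equals $\sum_{k,i}E^k_{i,k}(E^k_{k,i}y)$, and $E^k_{k,i}y\in E^k_{k,k}\mathbb R^{\mathcal P}$. Take them as the columns of $U$, grouped by $(k,w)$.

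From $M=\sum_{k,i,j}\Phi_k(M)_{i,j}E^k_{i,j}$ and (12) we get

$$
M\,E^k_{j,k}w=\sum_{i\in N_k}\Phi_k(M)_{i,j}\,E^k_{i,k}w.
$$

So $U^{\mathsf T}MU$ has one block $\Phi_k(M)$ for each $w\in W_k$.

To count the blocks, take $G=\operatorname{diag}(1,z)$. By (10), $\Phi_k(G^{\otimes n})=\operatorname{diag}(z^k,\dots,z^{n-k})$. Taking traces,

$$
(1+z)^n=\sum_{k=0}^m|W_k|\,(z^k+\dots+z^{n-k}).
$$

Hence $|W_0|+\dots+|W_k|=\binom nk$ for $k\le m$, and so $|W_k|=\binom nk-\binom n{k-1}$. ∎
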